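\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Sk}{\mathcal S(\kappa)}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{\Large\bf The sharp long time error order of the inertial corrected primal-dual proximal splitting for strongly convex objectives with Lipschitz gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo (arXiv:2405.14098) derived an ordinary differential equation (ODE) model of the Inertial Corrected Primal-Dual Proximal Splitting (IC-PDPS) and conjectured that the iterates with step size $\alpha$ stay within $O(\alpha)$ of its trajectory for all time. We find the optimal order of this error when both objectives are strongly convex with Lipschitz gradients and condition numbers at most $\kappa$. The order is $1$ for $\kappa\le9$ and $2/(\sqrt\kappa-1)$ for $\kappa>9$. The upper bound holds in Hilbert spaces, for every bounded coupling operator and all small $\alpha$. For $\kappa>9$, each larger order fails on a fixed problem in $\R^3\times\R^3$ whose objectives are $C^\infty$ except at one point. It also fails for objectives that are $C^\infty$ everywhere, if the constants may not depend on their higher derivatives. The threshold $9$ for first-order accuracy remains the same when one is free to change the initial state and the time parametrization of the trajectory.
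\end{abstract}

\section{Introduction}
Let $K:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces, and consider the saddle-point problem
\begin{equation}\label{eq:minmax}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ G(x)+\dual{Kx,y}-F^*(y).
\end{equation}
We say that \eqref{eq:minmax} belongs to the class $\Sk$, with convexity constants $\gamma,\rho>0$, if $G$ is $\gamma$-strongly convex with $\kappa\gamma$-Lipschitz gradient and $F^*$ is $\rho$-strongly convex with $\kappa\rho$-Lipschitz gradient. Such a problem has a unique saddle point $\widehat u=(\widehat x,\widehat y)$.

Valkonen's method IC-PDPS \cite{Valkonen} generates states $X^i=(x^i,y^i,\zeta^i,\eta^i)$, where $\zeta^i$ and $\eta^i$ are auxiliary variables. Luo \cite{Luo} interpreted it as a time discretization, with step size $\alpha$, of an ODE with solution $X(s)$. His \emph{long time error estimate conjecture} \cite[Section 6]{Luo} asks for a constant $C$, independent of $i$ and $\alpha$, such that
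\begin{equation}\label{eq:conj}
\nm{X^i-X(i\alpha)}\le C\alpha\qquad\forall\,i\in\mathbb N.
\end{equation}

\subsection{Literature review}
ODE models of accelerated methods, such as that of Su, Boyd and Cand\`es \cite{SBC}, are usually justified on bounded time intervals. High-resolution models improve the local accuracy; see Wang and Luo \cite{WangLuo} for a recent framework. On unbounded intervals, uniform error bounds are classical for a fixed smooth vector field and a solution that tends to a linearly stable equilibrium \cite{Stetter}. Their constants depend on the region in which the linearization is accurate, and the condition number does not control this region.

For optimization methods, Orvieto and Lucchi \cite{OL} proved a uniform first-order bound between gradient descent and the gradient flow for every condition number. For the heavy-ball method on quadratics and their small perturbations, they obtained \emph{shadowing}, that is, uniform closeness after a change of the initial point. They left the general strongly convex case open. Zhang et al.\ \cite{Zhang} showed that the integration error of suitably tuned momentum methods decays exponentially with the iteration count. This does not determine the size of its maximum as $\alpha\to0$.

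The question is tied to the sensitivity of inertial dynamics. Damped gradient systems contract in a quadratic metric when the curvature varies little relative to the damping; see Monmarch\'e \cite{Monmarche} and the recent characterization in \cite{Absolute}. In the other direction, Attia and Koren \cite{AK} made Nesterov's method exponentially sensitive to its initial point by varying the Hessian along the iterates. We use both ideas. We also use the classical fact that rotating the coefficients of a stable linear system can destabilize it \cite{MY}, and the observation that a change in the number of unstable directions obstructs shadowing \cite{DGSY}.

\subsection{Motivation}
The conjecture in \cite{Luo} does not specify a class of objectives. The class $\Sk$ is the standard one on which the model is well posed and both the method and the model converge exponentially. We ask: \emph{what is the largest power of $\alpha$ that can stand on the right of \eqref{eq:conj} throughout $\Sk$?} There are two difficulties.
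\begin{itemize}
\item \emph{Competing rates.} Two trajectories can separate exponentially while both converge to the saddle point. A sharp example must have the fastest separation and the slowest convergence along the same trajectory.
\item \emph{Source of the error.} Sensitivity of the ODE does not give a lower bound by itself. The truncation error of IC-PDPS must have a component in the unstable directions.
\end{itemize}

\subsection{Notation}
Write $u=(x,y)$, $z=(\zeta,\eta)$, $X=(u,z)$, $\widehat X=(\widehat u,\widehat u)$ and $s_i=i\alpha$. Let $J(x,y)=(K^*y,-Kx)$, which is skew-adjoint. Put
\[
\ell=\kappa-1,\qquad \sigma=\frac{\sqrt\kappa-1}{2},\qquad
\beta=\begin{cases}1,&1\le\kappa\le9,\\ 1/\sigma,&\kappa>9,\end{cases}
\]
and note that $\ell=4\sigma(\sigma+1)$. The letters $c,C$ denote positive constants that do not depend on $\alpha$, $i$ or time, and that may change between occurrences. The imaginary unit is $\ii$, and $\CC$ is regarded as the real Euclidean plane.

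\subsection{Main contribution}
\subsubsection{The optimal order}
For every problem in $\Sk$, fixed positive initial parameters and all small $\alpha$, Theorem~\ref{thm:upper} gives
\[
\sup_i\nm{X^i-X(s_i)}\le C\alpha^{\beta}\,\|X^0-\widehat X\|.
\]
For $\kappa>9$ and any $b\in(\beta,1)$, Theorem~\ref{thm:lower} provides one problem of $\Sk$ in $\R^3\times\R^3$, with a fixed initialization, such that
\[
\sup_i\,\inf_{s\ge0}\nm{X^i-X(s)}\ge c\,\alpha^{b}\qquad\text{for all small }\alpha.
\]
Thus the optimal order is exactly $\beta$, and \emph{the conjecture holds on $\Sk$, for small $\alpha$, if and only if $\kappa\le9$.}

The objectives in this example are $C^\infty$ except at the saddle point. The same lower bound holds for $C^\infty$ objectives that depend on $\alpha$, so smoothness does not improve the order unless higher derivatives enter the constants. We do not claim that \eqref{eq:conj} fails for a fixed $C^\infty$ problem.

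\subsubsection{The threshold for shadowing}
One might hope to restore first-order accuracy by comparing the iterates with another trajectory. For every $\kappa>9$, Theorem~\ref{thm:shadow} gives a fixed problem of $\Sk$ in $\R^3\times\R^3$ and a sequence $\alpha\to0$ along which no trajectory, with any initial state and any time parametrization, stays within $\alpha^{(3+\beta)/4}$ of the iterates. So $9$ is also the exact threshold for first-order shadowing. The exponent $(3+\beta)/4$ is not claimed to be optimal.

\subsection{Organization}
Section~\ref{sec:model} recalls the scheme and its model, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:res} constructs a resonant problem, from which Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:conclu} lists some remaining questions. Routine proofs are collected in the appendices.

\section{The Scheme and Its Continuous Model}\label{sec:model}
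\subsection{The difference formulation}
We use the formulation of IC-PDPS in \cite[Section 5.1]{Luo}. Fix $\Phi_0,\Psi_0,\Theta_0>0$, independent of $\alpha$. With $m_i=\sqrt{\Phi_i\Psi_i}$, the parameters are
\[
\Phi_{i+1}=\Phi_i+2\alpha\gamma m_i,\qquad \Psi_{i+1}=\Psi_i+2\alpha\rho m_i,\qquad \Theta_{i+1}=\Theta_i+\alpha m_{i+1},
\]
and $\lambda_i=\alpha m_i/\Theta_i$, $\omega_i=m_i/m_{i+1}$. The iteration is
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
x^{i+1}-x^i&=\lambda_i(\zeta^{i+1}-x^i),\qquad y^{i+1}-y^i=\lambda_{i+1}(\eta^{i+1}-y^i),\\
\zeta^{i+1}-\zeta^i&=\alpha\sqrt{\Psi_i/\Phi_i}\,\big[\gamma(x^{i+1}-\zeta^{i+1})-\nabla G(x^{i+1})-K^*\eta^i\big],\\
\eta^{i+1}-\eta^i&=\alpha\sqrt{\Phi_{i+1}/\Psi_{i+1}}\,\big[\rho(y^{i+1}-\eta^{i+1})-\nabla F^*(y^{i+1})+K\bar\zeta^{i+1}\big],
\end{aligned}\right.
\end{equation}
where $\bar\zeta^{i+1}=\zeta^{i+1}+\omega_i(\zeta^{i+1}-\zeta^i)$.

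For the model, put $m=\sqrt{\phi\psi}$, where $\phi'=2\gamma m$, $\psi'=2\rho m$ and $\theta'=m$, with initial values $\Phi_0,\Psi_0,\Theta_0$. The \emph{intrinsic IC-PDPS ODE} is
\begin{equation}\label{eq:ode}
\left\{\begin{aligned}
u'&=(m/\theta)(z-u),\\
\zeta'&=\sqrt{\psi/\phi}\,\big[\gamma(x-\zeta)-\nabla G(x)-K^*\eta\big],\\
\eta'&=\sqrt{\phi/\psi}\,\big[\rho(y-\eta)-\nabla F^*(y)+K\zeta\big].
\end{aligned}\right.
\end{equation}
We denote by $X(s)$ its solution with $X(0)=X^0$. The \emph{rescaled} model of \cite{Luo} is the same curve in the time $t(s)=\ln(\theta(s)/\Theta_0)$, and it is compared with $X^i$ at $t_i=\sum_{k<i}\lambda_k$. This amounts to replacing $s_i$ by the number $\tilde s_i$ with $t(\tilde s_i)=t_i$. Our results cover both readings of \eqref{eq:conj}.

\subsection{Normalization and consistency}
Translate $\widehat u$ to the origin and absorb the resulting linear terms into $G$ and $F^*$. Multiply the primal variables by $\sqrt\gamma$, the dual variables by $\sqrt\rho$, and $\alpha,s$ by $\sqrt{\gamma\rho}$. Divide $\Phi_i,\Psi_i,K$ by $\gamma,\rho,\sqrt{\gamma\rho}$, respectively. This preserves \eqref{eq:scheme}, \eqref{eq:ode} and $\kappa$. So we may assume in the proofs that $\gamma=\rho=1$ and that
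\[
h(u):=G(x)+F^*(y)-\tfrac12\nm u^2
\]
is convex with $\ell$-Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$. Write \eqref{eq:ode} as $X'=\F_s(X)$ and introduce the limiting field
\begin{equation}\label{eq:F}
\F(u,z):=\big(2(z-u),\,-z-Jz-\nabla h(u)\big).
\end{equation}
Let $X_\alpha$ be the piecewise linear curve with $X_\alpha(s_i)=X^i$. The next two lemmas are proved in Appendix~\ref{app:model}. Their constants depend only on $\kappa,\nm K,\Phi_0,\Psi_0,\Theta_0$.

\begin{lem}\label{lem:cons}
The map $\F_s-\F$ vanishes at $0$ and is $Ce^{-2s}$-Lipschitz. For small $\alpha$, the scheme \eqref{eq:scheme} is uniquely solvable, $\tilde s_i=s_i(1+O(\alpha))$, and
\[
\nm{X^{i+1}-X^i}\le C\alpha\nm{X^i},\qquad \nm{X_\alpha'-\F_s(X_\alpha)}\le C\alpha\nm{X_\alpha}\quad\text{a.e.}
\]
\end{lem}

For the lower bounds we take
\begin{equation}\label{eq:bal}
\gamma=\rho=1,\qquad \Phi_0=\Psi_0=2,\qquad\Theta_0=1.
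\end{equation}
Then $\phi=\psi=2\theta$, so $\F_s=\F$. Moreover, after a shift of the primal index, IC-PDPS is very close to the implicit Euler method.

\begin{lem}\label{lem:shift}
Assume \eqref{eq:bal} and put $Z^i=(x^{i+1},y^i,\zeta^{i+1},\eta^i)$. For small $\alpha$, we have $\nm{Z^i-X^i}\le C\alpha\nm{Z^i}$ and
\[
Z^{i+1}=Z^i+\alpha\F(Z^{i+1})+r^i,\qquad \nm{r^i}\le C\alpha^2(\alpha+e^{-s_i})\nm{Z^i}.
\]
\end{lem}

\section{The Upper Bound}\label{sec:upper}
\subsection{Lyapunov analysis}
We first bound the rate of convergence of one curve and the rate of separation of two trajectories.

\begin{lem}\label{lem:decay}
If a locally Lipschitz curve $Y$ satisfies $\nm{Y'-\F(Y)}\le\varepsilon(s)\nm Y$ a.e., then
\[
\nm{Y(s)}\le C\exp\Big(-(s-r)+C\int_r^s\varepsilon\Big)\nm{Y(r)}\qquad\text{for }s\ge r,
\]
where $C$ depends only on $\kappa$.
\end{lem}
\begin{proof}
Write $Y=(u,z)$ and let $\mathcal E=\max\{h(u)+\nm z^2,\ \nm u^2/4\}$, which is comparable to $\nm Y^2$. The first entry is the autonomous form of the Lyapunov function in \cite{Luo}. By convexity, its derivative along $\F$ is
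\[
-2\dual{\nabla h(u),u}-2\nm z^2\le-2\big(h(u)+\nm z^2\big).
\]
When the second entry attains the maximum, we have $\nm z\le\nm u/2$, so its derivative along $\F$ is $\dual{u,z-u}\le-\nm u^2/2$. Hence $\mathcal E'\le(-2+C\varepsilon)\mathcal E$ a.e., and Gronwall's inequality applies.
\end{proof}

\begin{lem}\label{lem:sep}
Let $\kappa>1$ and $\nm{(u,z)}_*^2:=\frac\ell4\nm u^2+\nm z^2$. In the corresponding inner product,
\[
\dual{\F(X)-\F(Y),X-Y}_*\le(\sigma-1)\nm{X-Y}_*^2\qquad\forall\,X,Y.
\]
\end{lem}
\begin{proof}
Let $X-Y=(v,w)$. By the cocoercivity of $\nabla h$, the difference of the two gradients is $\frac\ell2v+r$ with $\nm r\le\frac\ell2\nm v$. Since $J$ is skew-adjoint, the left side equals
\[
\tfrac\ell2\dual{w-v,v}-\nm w^2-\dual{\tfrac\ell2v+r,w}=-\tfrac\ell2\nm v^2-\nm w^2-\dual{r,w}.
\]
To conclude, use $\frac\ell2\nm v\nm w\le(\sigma+1)\frac\ell4\nm v^2+\sigma\nm w^2$, which holds because $\ell=4\sigma(\sigma+1)$.
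\end{proof}

\subsection{The error estimate}
\begin{thm}\label{thm:upper}
Let \eqref{eq:minmax} belong to $\Sk$. There are $C,\alpha_0>0$, depending only on $\gamma,\rho,\kappa,\nm K,\Phi_0,\Psi_0,\Theta_0$, such that for $0<\alpha\le\alpha_0$ and all $i$,
\begin{equation}\label{eq:upper}
\nm{X^i-X(s_i)}\le C\,\|X^0-\widehat X\|\,\min\Big\{\alpha^\beta,\ \alpha\, e^{\max\{\sigma-1,0\}\sqrt{\gamma\rho}\,s_i}\Big\}.
\end{equation}
The same bound holds for $\nm{X^i-X(\tilde s_i)}$.
\end{thm}
\begin{proof}
The classes $\Sk$ increase with $\kappa$, so we may assume $\kappa\ge9$, that is, $\sigma\ge1$. Normalize the problem. Lemmas~\ref{lem:cons} and~\ref{lem:decay} give
\begin{equation}\label{eq:dec}
\nm{X(s)}+\nm{X_\alpha(s)}\le Ce^{-(1-C\alpha)s}\nm{X^0}.
\end{equation}
By Lemmas~\ref{lem:cons} and~\ref{lem:sep}, for small $\alpha$ the function $d=\nm{X_\alpha-X}_*$ satisfies
\[
d'\le(\sigma-1+Ce^{-2s})\,d+C\alpha e^{-s/2}\nm{X^0}\quad\text{a.e.},\qquad d(0)=0.
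\]
Therefore $d(s)\le C\alpha e^{(\sigma-1)s}\nm{X^0}$. For $s\le\sigma^{-1}\ln(1/\alpha)$ this is at most $C\alpha^{1/\sigma}\nm{X^0}$. For larger $s$ the same bound follows from \eqref{eq:dec}, since $\alpha\ln(1/\alpha)$ is bounded. This proves \eqref{eq:upper}.

Finally, $\nm{X'}\le C\nm X$ and $|\tilde s_i-s_i|\le C\alpha s_i$ imply
$\nm{X(\tilde s_i)-X(s_i)}\le C\alpha s_ie^{-s_i/2}\nm{X^0}\le C\alpha\nm{X^0}$.
\end{proof}

\begin{rem}
The order cannot exceed $1$ for any $\kappa$. With \eqref{eq:bal}, $h=0$ and $K=0$, we have $\zeta^i=(1+\alpha)^{-i}\zeta^0$ and $\zeta(s)=e^{-s}\zeta^0$.
\end{rem}

\begin{rem}\label{rem:K0}
The value $9$ depends on the coupling. If $K=0$ and $\ell>1/4$, the computation of Lemma~\ref{lem:sep} in the norm with square $\nm{2z-u/2}^2+(\ell-\frac14)\nm u^2$ gives the rate $\ell/\sqrt{4\ell-1}-3/2$ in place of $\sigma-1$; compare \cite{Monmarche}. This rate vanishes at $\kappa=(11+6\sqrt2)/2\approx9.74$. So for $K=0$ the proof above yields \eqref{eq:conj} up to this value.
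\end{rem}

\section{A Resonant Problem}\label{sec:res}
In this section and the next, we assume \eqref{eq:bal} and fix $\kappa>9$ and $b\in(\beta,1)$. We construct a trajectory that approaches the origin along a ray, almost as slowly as Lemma~\ref{lem:decay} permits. Across the ray, the Hessians rotate so that Lemma~\ref{lem:sep} is almost an equality. A small bend of the trajectory then pushes the iterates into the unstable directions.

Let $\mathcal X=\mathcal Y=\R\times\CC$ and write $x=(a_1,w_1)$, $y=(a_2,w_2)$. For a small $\epsilon>0$, set
\[
K(a,w)=(\epsilon a,\sqrt3\,w),\qquad G(x)=\tfrac12\nm x^2+g_1(x),\qquad F^*(y)=\tfrac12\nm y^2+g_2(y).
\]
The problem lies in $\Sk$ if $g_1,g_2$ are convex with $\ell$-Lipschitz gradients. A state splits into an \emph{axial} part in $\R^4$ and a \emph{transversal} part $\xi\in\CC^4$.

\subsection{The slow ray}
Start from the quadratic functions
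\[
q_1(a,w)=\tfrac\epsilon2a^2+\tfrac\ell4|w|^2,\qquad q_2(a,w)=\tfrac\ell4a^2+\tfrac\ell4|w|^2 .
\]
Let $L$ be the linear field \eqref{eq:F} for $g_j=q_j$, and put $\mu=0.34$.

\begin{lem}\label{lem:ray}
For small $\epsilon$, the map $L$ has a simple real eigenvalue $-\nu$, where $\nu\ge1$ and $\nu\to1$ as $\epsilon\to0$. All other eigenvalues have real part less than $-\nu-\mu$. There is an axial state $X^0$ with $z^0=u^0$ such that the coordinates $a_1,a_2$ are positive both along $e^{sL}X^0$, $s\ge0$, and at the eigenvector $V:=\lim_{s\to\infty}e^{\nu s}e^{sL}X^0$.
\end{lem}
\begin{proof}
The transversal eigenvalues solve $(\lambda+2)(\lambda+1\pm\ii\sqrt3)+\ell=0$. Thus $\varsigma=\lambda+(3\pm\ii\sqrt3)/2$ satisfies $\varsigma^2=-\ell-\frac12\mp\frac{\sqrt3}2\ii$. Since $\ell>8$, we get
\[
|\mathrm{Re}\,\varsigma|\le\frac{\sqrt3}{4\sqrt{\ell+1/2}}<0.15,\qquad\text{so}\qquad \mathrm{Re}\,\lambda<-1.35 .
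\]

In the axial system, divide the two dual coordinates by $\epsilon$. The resulting matrix is continuous in $\epsilon\ge0$. At $\epsilon=0$ its eigenvalues are $-1$, $-2$ and $-\frac32\pm\ii k$, with $k=\sqrt{\ell-1/4}>2$. This proves the spectral claims, with $\nu\ge1$ following from Lemma~\ref{lem:decay}.

Take $a_1=1$, $a_2/\epsilon=2/\ell$ and $z^0=u^0$. At $\epsilon=0$, the solution of the scaled system satisfies
\[
e^sa_1=2-e^{-s}\ge1,\qquad e^s\,\frac{a_2}\epsilon=\frac2\ell\Big(1+e^{-s/2}\,\frac{\sin ks}k\Big)\ge\frac1\ell .
\]
Because of the spectral gap, $e^{\nu s}$ times the scaled solution is continuous in $\epsilon$, uniformly for $s\ge0$. Positivity follows.
\end{proof}

We keep this initial state $X^0$ from now on. Let $p$ be the linear functional with $pL=-\nu p$ and $p(V)=1$, and put $X^\perp=X-p(X)V$. If $\bar a_j$ is the coordinate $a_j$ of $V$, define
\[
\tau_j(a):=-\nu^{-1}\ln(a/\bar a_j),\qquad a>0.
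\]
Along the ray $e^{-\nu s}V$ we have $\tau_1(a_1)=\tau_2(a_2)=s$. So each objective can read the time from its own axial coordinate.

\subsection{Rotating Hessians}
Put $\Omega=\sqrt3(\sigma+1)$ and define the symmetric real-linear maps
\[
R_j(\tau)w:=(-1)^j\,\tfrac\ell2\,e^{\ii(2\Omega\tau+\pi/3)}\,\overline w,\qquad j=1,2.
\]
They have norm $\ell/2$ and satisfy $R_j(\tau)=e^{\ii\Omega\tau}R_j(0)e^{-\ii\Omega\tau}$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a large number $D$, set
\[
M_j(a,w):=\frac{1-\epsilon}2\,\chi\big(\tau_j(a)-2\big)\,\chi\Big(\frac{\ln(a/|w|)}D-1\Big)\dual{R_j(\tau_j(a))w,w},
\]
with $M_j=0$ if $a\le0$ or $w=0$. This function is $C^\infty$ away from the origin. To \emph{truncate} it at $T\ge6$ means to multiply it by $\chi(T+1-\tau_j(a))$. The truncated function is $C^\infty$ everywhere, and its third derivatives are $O(e^{\nu T})$.

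On the support of $M_j$ we have $|w|\le e^{-D}a$. Hence every second derivative that involves $a$ is $O(e^{-D})$, and every term of the Hessian in which the second cutoff is differentiated is $O(1/D)$. It follows that
\[
\nabla^2M_j=\operatorname{diag}(0,tR_j)+O(1/D),\qquad\text{with }t=t(a,w)\in[0,1-\epsilon].
\]
Given $\epsilon$, we can thus fix $D$ so that, away from the origin, with or without truncation,
\begin{equation}\label{eq:hess}
\tfrac\epsilon2I\le\nabla^2(q_j+M_j)\le(\ell-\tfrac\epsilon2)I .
\end{equation}
The untruncated $q_j+M_j$ is a $C^1$ limit of truncated ones, so it too is convex with $\ell$-Lipschitz gradient.

For $g_j=q_j+M_j$, the ray $e^{-\nu s}V$ is still a solution, and the linearization along it does not couple the axial and transversal parts. Where all cutoffs equal $1$, the transversal part of $\F$ is exactly $\A(\tau_1,\tau_2)\xi$, with
\[
\A(\tau_1,\tau_2)=\begin{pmatrix}-2I&2I\\-A&-I-J\end{pmatrix},\qquad
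A=\tfrac\ell2I+(1-\epsilon)\operatorname{diag}\big(R_1(\tau_1),R_2(\tau_2)\big).
\]
In the rotating frame the system is autonomous: the real-linear map
\[
B:=e^{-\ii\Omega s}\A(s,s)e^{\ii\Omega s}-\ii\Omega
\]
does not depend on $s$.

\begin{lem}\label{lem:mode}
For $\epsilon=0$, the number $\sigma-1$ is an eigenvalue of $B$.
\end{lem}
\begin{proof}
Take $u=e^{(\sigma-1+\ii\Omega)s}(1,-\ii)\in\CC^2$ and $z=(\sigma+1)e^{\ii\pi/3}u$. Then $u'=2(z-u)$ and $Jz=-\ii\sqrt3z$. Also $Au=\frac\ell2(1-e^{\ii\pi/3})u=-\frac\ell2e^{2\ii\pi/3}u$. Therefore
\[
z'+z+Jz=\sigma(1+\ii\sqrt3)z=2\sigma(\sigma+1)e^{2\ii\pi/3}u=-Au .
\]
So $\xi=(u,z)$ solves $\xi'=\A(s,s)\xi$, and $e^{-\ii\Omega s}\xi(s)=e^{(\sigma-1)s}\xi(0)$.
\end{proof}

Recall that $\sigma>1$, $1/\sigma<b$ and $\nu\to1$. By continuity of the spectrum, for every sufficiently small $\epsilon$ we can choose $\Lambda>0$ such that
\begin{equation}\label{eq:Lambda}
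\frac\nu{\nu+\Lambda}<b,
\end{equation}
some eigenvalue of $B$ has real part greater than $\Lambda$, and none has real part equal to $\Lambda$. Fix such $\epsilon$ and $\Lambda$. Let $\Pi\ne0$ be the spectral projection for the eigenvalues with real part greater than $\Lambda$, and define the quadratic form
\[
Q(\xi):=\int_0^\infty\Big(|e^{-t(B-\Lambda)}\Pi\xi|^2-|e^{t(B-\Lambda)}(I-\Pi)\xi|^2\Big)\dd t .
\]
Differentiation along $e^{s(B-\Lambda)}\xi$ gives
\begin{equation}\label{eq:Q}
\dual{\nabla Q(\xi),B\xi}=2\Lambda Q(\xi)+|\Pi\xi|^2+|(I-\Pi)\xi|^2\ge2\Lambda Q(\xi)+\tfrac12|\xi|^2 .
\end{equation}
Moreover, $Q(e^{sB}\xi)\to+\infty$ as $s\to\infty$ whenever $\Pi\xi\ne0$.

\subsection{Bending the trajectory}
So far the axial subspace is invariant for both the ODE and the scheme, so iterates that start in it never meet the instability. We break this invariance with the following lemma, proved in Appendix~\ref{app:res}.

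\begin{lem}\label{lem:real}
Let $g_j=q_j$ for both $j$, or $g_j=q_j+M_j$ for both $j$. Let $\tilde u$ be a smooth curve on $[4,5]$ within a small distance $\delta$, in $C^4$, of the $u$-component of $e^{-\nu s}V$. Suppose that $(\tilde u,\tilde u+\tilde u'/2)$ solves the ODE near both endpoints. Then it solves the ODE on $[4,5]$ for the functions $g_j+P_j$, where $P_j$ is smooth, bounded together with each of its derivatives, and $\nm{\nabla^2P_j}\le C\delta$. The gradient of $P_j$ vanishes unless $a$ lies in the range of the coordinate $a_j$ of $\tilde u$.
\end{lem}

For a transversal curve $v\in C_c^\infty((4,5);\CC^2)$ and a small $\delta>0$, put
\[
\Xi=(v,v+v'/2),\qquad \bar X(s)=e^{-\nu s}V+\delta\,\Xi(s),\quad s\in\R .
\]
Lemma~\ref{lem:real} gives $P_j$ such that $\bar X$ is a solution for $g_j=q_j+N_j$, where $N_j:=M_j+P_j$. We call this the \emph{resonant problem}. By \eqref{eq:hess}, it belongs to $\Sk$ for small $\delta$. Let $W$ solve
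\begin{equation}\label{eq:W}
W'=D\F(\bar X)W+\tfrac12(\bar X''+\nu\bar X'),\qquad W=0\ \text{ on }(-\infty,4],
\end{equation}
and let $W_\xi$ be its transversal part. The forcing term equals $\frac\delta2(\Xi''+\nu\Xi')$ and vanishes outside $(4,5)$. We shall see that $\alpha W$ is the leading discretization error, up to a shift in time.

\begin{lem}\label{lem:seed}
One can choose $v$ and a small $\delta$ such that $Q(e^{-\ii\Omega s}W_\xi(s))\to+\infty$ as $s\to\infty$.
\end{lem}
\begin{proof}
For $s\ge5$ we have $W_\xi'=\A(s,s)W_\xi$. So it suffices to arrange that $\Pi e^{-5\ii\Omega}W_\xi(5)\ne0$. Take $f_0$ with $\Pi^{\top}f_0\ne0$ and set
\[
f(s)=(f_u,f_z)(s):=e^{\ii\Omega s}e^{(5-s)B^\top}\Pi^\top f_0 .
\]
This function is nonzero and real analytic, and it solves $f'=-\A(s,s)^\top f$. It tends to zero with all its derivatives as $s\to\infty$.

On $[4,5]$, the matrix $D\F(\bar X)$ differs by $O(\delta)$ from its value for $\delta=0$. Variation of constants and integration by parts give
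\[
\begin{aligned}
\dual{f_0,\Pi e^{-5\ii\Omega}W_\xi(5)}
&=\frac\delta2\int_4^5\dual{f,\Xi''+\nu\Xi'}\dd s+O(\delta^2)\\
&=\frac\delta2\int_4^5\dual{\varphi''-\nu\varphi',v}\dd s+O(\delta^2),
\end{aligned}
\]
where $\varphi=f_u+f_z-f_z'/2$.

Suppose that the last integral vanishes for every $v$. Then $\varphi''=\nu\varphi'$ on $\R$ by analyticity, and the decay of $\varphi$ forces $\varphi=0$. The equation for $f$ contains $f_z'=-2f_u+(I-J)f_z$, which now becomes $2f_z'=(3I-J)f_z$. Thus $|f_z(s)|=e^{3s/2}|f_z(0)|$. Since $f_z$ decays, $f_z=0$ and then $f_u=0$, a contradiction. Hence the integral is nonzero for some $v$, and any sufficiently small $\delta>0$ works.
\end{proof}

We fix these $v$ and $\delta$.

\subsection{Escape from the ray}
\begin{lem}\label{lem:escape}
There are $\varepsilon_0,c>0$ such that the following holds for the resonant problem and all small $\alpha$. Suppose that $|\bar s|\le1$ and
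\[
Z^{i+1}=Z^i+\alpha\F(Z^{i+1})+r^i,\qquad \nm{r^i}\le\varepsilon_0\alpha^2\nm{Z^i},\qquad \nm{Z^0-e^{-\nu\bar s}V}\le\varepsilon_0\alpha .
\]
Then there is an index $n$ such that the coordinates $a_1,a_2$ of $Z^0,\dots,Z^n$ are at least $c\alpha^b$, and
\[
\dist(Z^n,\R V)\ge c\alpha^b,\qquad \nm{Z^n}=o(1).
\]
The term $o(1)$ tends to zero with $\alpha$, uniformly over all such sequences.
\end{lem}
\begin{proof}
Let $Z$ be the piecewise linear curve with $Z(\bar s+s_i)=Z^i$. Denote its transversal part by $\xi$, evaluate $\tau_1,\tau_2$ along it, and put $\tilde\xi=e^{-\ii\Omega\tau_1}\xi$.

\emph{Step 1: the leading error.} By Lemma~\ref{lem:seed}, fix $S_1\ge7$ with $Q(e^{-\ii\Omega S_1}W_\xi(S_1))\ge2$. Since $\bar X'$ solves the homogeneous part of \eqref{eq:W}, the function $E=W-\frac\nu2(s-\bar s)\bar X'$ satisfies
\[
E'=D\F(\bar X)E+\tfrac12\bar X'',\qquad E(\bar s)=0 .
\]
By Taylor expansion, $\bar X+\alpha E$ satisfies the implicit Euler recursion with defect $O(\alpha^3)$ per step on bounded intervals. The discrete Gronwall inequality gives
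\begin{equation}\label{eq:exp}
Z=\bar X+\alpha E+O(\varepsilon_0\alpha+\alpha^2)\qquad\text{on every bounded interval.}
\end{equation}
At time $S_1$, both $\bar X$ and $\bar X'$ are axial. Hence $\xi(S_1)=\alpha W_\xi(S_1)+O(\varepsilon_0\alpha+\alpha^2)$ and $\tau_1=S_1+O(\alpha)$. For small $\varepsilon_0$ and $\alpha$, we obtain $Q(\tilde\xi(S_1))>\alpha^2$.

\emph{Step 2: growth in a cone.} Fix a small $\varrho>0$. Let $S_2\le\infty$ be the first time after $S_1$ at which $\|Z^\perp\|=\varrho\,p(Z)$. By \eqref{eq:exp}, $S_2\to\infty$ as $\alpha\to0$. The constants $C$ in this step do not depend on $\varrho$ or $\varepsilon_0$.

The field $\F$ is Lipschitz, and $\F(tV)=-\nu tV$ for $0<t\le e^{-5\nu}$. So on $[S_1,S_2)$ the quantity $p(Z)$ decreases and
\[
\nm{Z'+\nu\,p(Z)V}\le C(\varrho+\alpha)\,p(Z).
\]
It follows that
\begin{equation}\label{eq:clock}
\big|(\ln p(Z))'+\nu\big|+|\tau_1'-1|+|\tau_1-\tau_2|\le C(\varrho+\alpha).
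\end{equation}
For small $\varrho$ and $\alpha$, all cutoffs equal $1$ and $\nabla P_j=0$ at the nodes involved. Thus, on each step, $\xi'$ is the value of $\A(\tau_1,\tau_2)\xi$ at the right node plus the transversal part of $r^i/\alpha$. With \eqref{eq:clock} and the boundedness of $Z$, this yields
\[
|\tilde\xi'-B\tilde\xi|\le C(\varrho+\alpha)|\tilde\xi|+C\varepsilon_0\alpha .
\]
While $Q(\tilde\xi)\ge\alpha^2$, we have $\alpha\le C|\tilde\xi|$, so the right side is at most $C(\varrho+\alpha+\varepsilon_0)|\tilde\xi|$. If this factor is small, \eqref{eq:Q} gives $Q(\tilde\xi)'\ge2\Lambda Q(\tilde\xi)$. The inequality $Q(\tilde\xi)>\alpha^2$ therefore persists, and
\[
|\xi(s)|\ge c\,\alpha\,e^{\Lambda(s-S_1)}\qquad\text{on }[S_1,S_2).
\]

\emph{Step 3: the exit.} Let $\nu'=\nu+C(\varrho+\alpha)$, with $C$ from \eqref{eq:clock}. Then $p(Z)\ge ce^{-\nu'(s-S_1)}$, and hence
\[
\varrho\,p(Z)\ge|\xi|\ge c\,\alpha\,p(Z)^{-\Lambda/\nu'}\qquad\text{on }[S_1,S_2).
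\]
By \eqref{eq:Lambda}, for small $\varrho$ and $\alpha$ this implies $p(Z)\ge c\alpha^{\nu'/(\nu'+\Lambda)}\ge c\alpha^b$. But $p(Z)$ decays exponentially by \eqref{eq:clock}. So $S_2$ is finite, $\nm{Z(S_2)}=o(1)$, and
\[
\dist(Z(S_2),\R V)\ge c\,\|Z(S_2)^\perp\|=c\varrho\,p(Z(S_2))\ge c\alpha^b .
\]
Let $n$ index the last node before $S_2$. Then $Z^n-Z(S_2)=O(\alpha)=o(\alpha^b)$. Finally, the coordinates $a_j$ are bounded below by a positive constant up to time $S_1$, and by $c\,p(Z)$ on $[S_1,S_2]$.
\end{proof}

\section{The Lower Bounds}\label{sec:lower}
\subsection{Reaching the resonance}
It remains to bring the actual iterates into the situation of Lemma~\ref{lem:escape}. Call a pair $(g_1,g_2)$ \emph{prepared} if
\begin{itemize}
\item each $g_j$ is $C^\infty$ with bounded third derivatives, and $0\le\nabla^2g_j\le\ell I$;
\item $\nabla g_j=\nabla q_j$ on a half-space $\{a<a_0\}$ with $a_0>0$;
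\item the solution from $X^0$ has $a_1,a_2>0$ at all times and equals $e^{-\nu s}V$ for large $s$.
\end{itemize}
The following lemma, proved in Appendix~\ref{app:res}, says that a long passage through the quadratic region removes earlier errors, up to a shift in time.

\begin{lem}\label{lem:entry}
A prepared pair exists. For every prepared pair there is $C$ such that the following hold for all $S\ge C$.
\begin{itemize}
\item[(a)] If $Y$ solves the ODE and $\nm{Y(0)-X^0}\le d\le1/C$, then for some $|\bar s|\le1$,
\[
\nm{e^{\nu S}Y(S)-e^{-\nu\bar s}V}\le Cde^{-\mu S}.
\]
\item[(b)] If $\alpha S\le1/C$, then the sequence of Lemma~\ref{lem:shift} satisfies, for some $|\bar s|\le1$,
\[
\big\|e^{\nu S}Z^{\lfloor S/\alpha\rfloor}-e^{-\nu\bar s}V\big\|\le C\alpha(e^{-\mu S}+\alpha).
\]
\end{itemize}
In both cases $a_j>0$ and $\tau_j(a_j)\le S+1$ up to time $S$.
\end{lem}

To \emph{attach a block at depth $S$} means to add $e^{-2\nu S}N_j(e^{\nu S}\,\cdot\,)$ to $g_j$. The gradient of this term vanishes unless $a>0$ and $\tau_j(a)>S+2$. For large $S$ it therefore acts only where $\nabla g_j=\nabla q_j$, and the new problem belongs to $\Sk$. Its solution from $X^0$ is unchanged up to time $S$ and equals $e^{-\nu S}\bar X(s-S)$ afterwards. If $M_j$ is truncated at some $T$, the solution is the same, and the new pair is again prepared.

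\begin{lem}\label{lem:block}
Given a prepared pair, attach a block at a sufficiently large depth $S$. Let $\alpha$ and $\alpha S$ be small, and let the block be untruncated or truncated at any $T\ge T_\alpha:=(b/\nu)\ln(1/\alpha)+C$. Then some iterate of IC-PDPS satisfies
\begin{equation}\label{eq:far}
\dist(e^{\nu S}X^n,\R V)\ge c\alpha^b,\qquad e^{\nu S}\nm{X^n}=o(1),
\end{equation}
uniformly in $S$. Up to the index $n$, the iterates have $a_j>0$ and $\tau_j(a_j)<S+T_\alpha$.
\end{lem}
\begin{proof}
First take the untruncated block and put $i_0=\lfloor S/\alpha\rfloor$. By Lemma~\ref{lem:entry}, the block does not affect $Z^0,\dots,Z^{i_0}$. By Lemmas~\ref{lem:cons} and~\ref{lem:decay}, all later terms have norm at most $Ce^{-\nu S}<a_0$. Hence $e^{\nu S}Z^{i_0+i}$ obeys the recursion of Lemma~\ref{lem:shift} with the field of the resonant problem. By Lemmas~\ref{lem:shift} and~\ref{lem:entry}(b), the hypotheses of Lemma~\ref{lem:escape} hold once $C(e^{-\mu S}+\alpha)\le\varepsilon_0$. The conclusion passes from $Z^n$ to $X^n$, because $b<1$.

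The bound $e^{\nu S}a_j\ge c\alpha^b$ gives the last assertion. Truncation at $T\ge T_\alpha$ thus changes no gradient used up to the index $n$. By unique solvability, it does not change these iterates.
\end{proof}

\subsection{Optimality of the order}
\begin{thm}\label{thm:lower}
Let $\kappa>9$ and $2/(\sqrt\kappa-1)<b<1$, and take the parameters \eqref{eq:bal}.
\begin{itemize}
\item[(i)] There are a problem of $\Sk$ in $\R^3\times\R^3$, with $\nm K=\sqrt3$, $\widehat u=0$ and $G,F^*\in C^\infty(\R^3\setminus\{0\})$, and an initial state with $z^0=u^0$, such that for all small $\alpha$,
\begin{equation}\label{eq:lower}
\sup_i\,\inf_{s\ge0}\nm{X^i-X(s)}\ge c\alpha^b,\qquad \sup_i\nm{u^i-u(s_i)}\ge c\alpha^b .
\end{equation}
\item[(ii)] For each small $\alpha$, \eqref{eq:lower} also holds, with the same $c$, $K$, $\widehat u$ and $X^0$, for a problem of $\Sk$ whose objectives depend on $\alpha$, are $C^\infty$ on $\R^3$, and have third derivatives bounded by $C\alpha^{-b}$.
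\end{itemize}
\end{thm}
\begin{proof}
Attach a block to a prepared pair at a fixed large depth $S$. Leave it untruncated for (i), and truncate it at $T_\alpha$ for (ii). The stated regularity follows from the construction.

On $[0,S+5]$ the trajectory is bounded away from the origin, and afterwards it lies in $\R V$. So \eqref{eq:far} gives the first inequality in \eqref{eq:lower}.

For the second, write $X_\alpha-X=(d_u,d_z)$. By \eqref{eq:F} and Lemma~\ref{lem:cons},
\[
\nm{d_z}'\le-\nm{d_z}+\ell\nm{d_u}+C\alpha\quad\text{a.e.}
\]
Hence $\sup_i\nm{X^i-X(s_i)}\le C\sup_i\nm{u^i-u(s_i)}+C\alpha$. Since $b<1$, the claim follows.
\end{proof}

\begin{rem}
For $\kappa>9$, the growth rate $\sigma-1$ in \eqref{eq:upper} is optimal too, since a smaller rate would give an order larger than $\beta$ by the proof of Theorem~\ref{thm:upper}. Part (ii) also quantifies the role of smoothness. Suppose that \eqref{eq:conj} holds on a fixed range of small $\alpha$, with a constant $C(M)$, whenever the third derivatives are at most $M$. Then $C(M)\ge cM^{1/b-1}$ for large $M$, and this exponent can be taken arbitrarily close to $(\sqrt\kappa-3)/2$.
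\end{rem}

\begin{rem}
If one wants $1$ and $\kappa$ to be the best convexity and Lipschitz constants of each objective, it suffices to append two uncoupled coordinates with these curvatures and zero initial data.
\end{rem}

\subsection{Failure of shadowing}
\begin{thm}\label{thm:shadow}
Let $\kappa>9$, put $\beta_*=(3+\beta)/4<1$, and take the parameters \eqref{eq:bal}. There are a problem of $\Sk$ in $\R^3\times\R^3$, an initial state with $z^0=u^0$, and step sizes $\alpha_k\to0$ with the following property. For $\alpha=\alpha_k$, every solution $Y$ of \eqref{eq:ode} and every sequence of times $r_i\ge0$ with $r_0=0$ satisfy
\[
\sup_i\nm{X^i-Y(r_i)}>\alpha^{\beta_*}.
\]
\end{thm}
\begin{proof}
Put $\vartheta=0.74(1-\beta)$. Then $\beta_*+\mu\vartheta>1$ and $\vartheta+\beta<\beta_*$. In Section~\ref{sec:res}, choose $b$ close to $\beta$ and then $\epsilon$ small, so that
\begin{equation}\label{eq:choice}
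b<(\beta_*+\mu\vartheta)\beta,\qquad \nu\vartheta+b<\beta_* .
\end{equation}

Start from a prepared pair. At stage $k$, choose $\alpha_k$ small, and attach a block at depth $\vartheta\ln(1/\alpha_k)$, truncated at $\ln(1/\alpha_k)$. This gives a new prepared pair. If the $\alpha_k$ decrease fast enough, the blocks and their gradients are uniformly summable, and the limit is a problem in $\Sk$. We show that it has the stated property if each $\alpha_k$ is small in terms of the earlier stages. None of the constants below depends on later stages.

Write $\alpha=\alpha_k$, $S=\vartheta\ln(1/\alpha)$ and $T=\ln(1/\alpha)$. Since $b<1\le\nu$, we have $T\ge T_\alpha$. Lemma~\ref{lem:block} gives an iterate with \eqref{eq:far}, and the later blocks do not alter it. For the limit problem, the curve $e^{\nu S}X(s)$ is bounded away from zero for $s\le S+5$, lies in $\R V$ for $S+5\le s\le S+T$, and has norm $O(\alpha)$ afterwards. Therefore
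\begin{equation}\label{eq:far2}
e^{\nu S}\inf_{s\ge0}\nm{X^n-X(s)}\ge c\alpha^b .
\end{equation}

Let $Y$ be a solution with $\nm{Y(0)-X^0}\le\alpha^{\beta_*}$; otherwise there is nothing to prove. Lemma~\ref{lem:entry}(a) applies, because neither the $k$th block nor a later one acts on $Y$ before time $S$. It gives
\[
e^{\nu S}\nm{Y(S)-X(S+\bar s)}\le C\alpha^{\beta_*+\mu\vartheta}.
\]
The ODE is autonomous. So Lemmas~\ref{lem:decay} and~\ref{lem:sep} show that for all $t\ge0$,
\[
e^{\nu S}\nm{Y(S+t)-X(S+\bar s+t)}\le C\min\big\{\alpha^{\beta_*+\mu\vartheta}e^{(\sigma-1)t},\ e^{-t}\big\}\le C\alpha^{(\beta_*+\mu\vartheta)\beta}.
\]
This is $o(\alpha^b)$ by \eqref{eq:choice}. For $s\le S$, Lemma~\ref{lem:decay} gives $\nm{Y(s)}\ge c\nm{Y(S)}\ge ce^{-\nu S}$, whereas $\nm{X^n}=o(e^{-\nu S})$. Combining these facts with \eqref{eq:far2} and \eqref{eq:choice}, we obtain
\[
\inf_{s\ge0}\nm{X^n-Y(s)}\ge c\,e^{-\nu S}\alpha^b=c\,\alpha^{\nu\vartheta+b}>\alpha^{\beta_*}
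\]
for small $\alpha$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclu}
On the class $\Sk$, the long time error of IC-PDPS has the optimal order $\beta$. In normalized time, errors can grow at the rate $(\sqrt\kappa-3)/2$ while the trajectory decays at the rate $1$, and one trajectory can come arbitrarily close to both rates. Two questions remain open.

\medskip\noindent{\bf Shadowing order.}
For $\kappa>9$, Theorems~\ref{thm:upper} and~\ref{thm:shadow} place the optimal shadowing order between $\beta$ and $(3+\beta)/4$. We have not determined it.

\medskip\noindent{\bf Weak coupling.}
The extremal examples have $\nm K=\sqrt{3\gamma\rho}$ for every $\kappa>9$, and Remark~\ref{rem:K0} shows that first-order accuracy lasts longer when $K=0$. We have not treated the optimal order under a smaller bound on $\nm K$, or under different condition numbers for $G$ and $F^*$.

\appendix
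\section{Missing Proofs in Section \ref{sec:model}}\label{app:model}
\subsection{Proof of Lemma \ref{lem:cons}}
The differences $\psi-\phi$ and $2\theta-\phi$ are constant, so $\phi,\psi,\theta,m$ are comparable. Since $m'=\phi+\psi\ge2m$, both $1/\phi$ and its derivative are $O(e^{-2s})$. The coefficients
\[
m/\theta,\qquad\sqrt{\psi/\phi},\qquad\sqrt{\phi/\psi}
\]
are Lipschitz functions of $1/\phi\in[0,1/\Phi_0]$, with values $2,1,1$ at zero. This proves the claim on $\F_s-\F$.

We have $\phi'=f(\phi)$ and $\Phi_{i+1}=\Phi_i+\alpha f(\Phi_i)$, where $f(r)=2\sqrt{r(r+\Psi_0-\Phi_0)}$ has a bounded derivative on $[\Phi_0,\infty)$. Hence
\[
\int_{\Phi_i}^{\Phi_{i+1}}\frac{\dd r}{f(r)}=\alpha+O(\alpha^2),\qquad\text{so}\qquad\Phi_i=\phi\big(s_i(1+O(\alpha))\big).
\]
It follows that $|1/\Phi_i-1/\phi(s_i)|\le C\alpha s_ie^{-s_i}\le C\alpha$. Moreover,
\[
\Psi_i-\Phi_i=\Psi_0-\Phi_0,\qquad 2\Theta_i-\Phi_i=2\Theta_0-\Phi_0+2\alpha(m_i-m_0).
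\]
So $\lambda_i/\alpha$, $\lambda_{i+1}/\alpha$ and the two square roots in \eqref{eq:scheme} differ from the corresponding coefficients of \eqref{eq:ode} by $O(\alpha)$, uniformly in $i$ and $s\in[s_i,s_{i+1}]$.

Since $0<\omega_i\le1$, the scheme has the form $X^{i+1}=X^i+\alpha\,\mathcal G_i(X^i,X^{i+1})$, where $\mathcal G_i$ is uniformly Lipschitz, $\mathcal G_i(0,0)=0$ and $\nm{\mathcal G_i(X,X)-\F_s(X)}\le C\alpha\nm X$. Unique solvability and the two estimates follow for small $\alpha$. Finally, $t_i-t(s_i)=O(\alpha s_i)$ and $t'=m/\theta$ is bounded below, which gives the estimate of $\tilde s_i$. \qed

\subsection{Proof of Lemma \ref{lem:shift}}
The first claim follows from Lemma~\ref{lem:cons}. Under \eqref{eq:bal},
\[
\Phi_i=\Psi_i=2(1+2\alpha)^i,\qquad\Theta_i=(1+2\alpha)^{i+1}-2\alpha,\qquad\omega_i=(1+2\alpha)^{-1}.
\]
The $u$-component of $Z^{i+1}-Z^i$ is the value of $z-u$ at $Z^{i+1}$ multiplied by
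\[
\frac{\lambda_{i+1}}{1-\lambda_{i+1}}=\frac{2\alpha}{1-2\alpha(1+2\alpha)^{-i-1}}=2\alpha+O(\alpha^2e^{-s_i}).
\]
The $\zeta$-component of $r^i$ is zero. Its $\eta$-component is $\alpha K(\bar\zeta^{i+1}-\zeta^{i+2})$, and
\[
\bar\zeta^{i+1}-\zeta^{i+2}=(\omega_i-1)(\zeta^{i+1}-\zeta^i)-(\zeta^{i+2}-2\zeta^{i+1}+\zeta^i).
\]
Both terms are $O(\alpha^2)\nm{X^i}$. For the second one, subtract two consecutive $\zeta$-equations in \eqref{eq:scheme} and use Lemma~\ref{lem:cons}. \qed

\section{Missing Proofs in Sections \ref{sec:res} and \ref{sec:lower}}\label{app:res}
\subsection{Proof of Lemma \ref{lem:real}}
Put $\tilde z=\tilde u+\tilde u'/2$ and $r=-\tilde z'-\tilde z-J\tilde z-\nabla h(\tilde u)$. This residual has compact support in $(4,5)$ and is $O(\delta)$ in $C^2$. We need the gradient of $P_j$ along the $j$th component of $\tilde u$ to be the $j$th component of $r$.

For small $\delta$, the coordinate $a_j$ has a negative derivative. So the $j$th component of $\tilde u$ traces a graph $w=k(a)$, and the $j$th component of $r$ is a function $(r^a(a),r^w(a))$, which we extend by zero. Let $\chi_0$ be a fixed smooth, compactly supported function on $\CC$ that equals $1$ on the unit disc. Set
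\[
P_j(a,w)=\int_0^a\big(r^a+\dual{r^w,k'}\big)\dd t+\chi_0(w)\dual{r^w(a),w-k(a)} .
\]
On the graph, $\nabla P_j=(r^a,r^w)$. The bounds and the support property can be read from the formula. \qed

\subsection{Proof of Lemma \ref{lem:entry}}
\emph{Existence.} By Lemma~\ref{lem:ray}, the curve $e^{\nu S}e^{(S+s)L}X^0$ is within $O(e^{-\mu S})$ of $e^{-\nu s}V$ in $C^4([4,5])$. Interpolate between their $u$-components with a fixed cutoff, keeping the first near $s=4$ and the second near $s=5$. For large $S$, apply Lemma~\ref{lem:real} and take $g_j=q_j+e^{-2\nu S}P_j(e^{\nu S}\,\cdot\,)$. Along $e^{sL}X^0$ the coordinates $a_j$ are positive, tend to zero and are eventually decreasing. So the added terms act on the trajectory only during $[S+4,S+5]$. This pair is prepared.

\emph{The estimates.} Fix a prepared pair. By Lemma~\ref{lem:decay}, there is $S_0$ such that, after time $S_0-1$, all curves and sequences in question have norm less than $a_0$, and $X(s)=e^{-\nu s}V$. In this region $\F=L$. Up to time $S_0$, Gronwall's inequality shows that $Y$ and $Z^i$ are within $O(d)$ and $O(\alpha)$ of the trajectory $X$. In particular, their coordinates $a_j$ stay above a positive constant there.

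For $s\ge S_0$, the spectral gap gives
\[
e^{\nu s}Y(s)=(1+O(d))V+O(de^{-\mu s}).
\]
This proves (a) and the corresponding bound on $\tau_j$.

For (b), put $\hat Z^i=(1+\nu\alpha)^iZ^i$ and $H=(1+\nu\alpha)(I-\alpha L)^{-1}$. At $i=\lfloor S_0/\alpha\rfloor$ we have $\hat Z^i=V+O(\alpha)$. From then on, Lemma~\ref{lem:shift} gives
\[
\hat Z^{i+1}=H(\hat Z^i+\hat r^i),\qquad\|\hat r^i\|\le C\alpha^2(\alpha+e^{-s_i})\|\hat Z^i\| .
\]
The map $H$ fixes $V$. By Lemma~\ref{lem:ray}, for small $\alpha$ it contracts $\ker p$ by the factor $e^{-\mu\alpha}$, in a suitable norm independent of $\alpha$. Up to time $S$, the relative errors sum to $O(\alpha^2S+\alpha)=O(\alpha)$. Therefore $\hat Z^i$ is bounded, $p(\hat Z^i)=1+O(\alpha)$, and
\[
\|(\hat Z^i)^\perp\|\le C\alpha e^{-\mu s_i}+C\sum_{k<i}e^{-\mu(s_i-s_k)}\alpha^2(\alpha+e^{-s_k})\le C\alpha(e^{-\mu s_i}+\alpha).
\]
Since $e^{\nu s_i}(1+\nu\alpha)^{-i}=1+O(\alpha S)$, this proves (b) and the corresponding bound on $\tau_j$. \qed

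\end{document}
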